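# On the complexity of quantified and multistage problems with a fixed number of quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Systems with a fixed number $k$ of quadratic equations and inequalities can be decided in polynomial time. In this paper we determine what happens when the real variables are split into $r$ blocks which are alternately quantified. With one quadratic function the problem remains polynomial, even if $r$ is part of the input. With two functions it is polynomial for $r\le 2$, and complete for level $r-2$ of the real polynomial hierarchy for each fixed $r\ge 3$. With a fixed number $k\ge 3$ of functions it is complete for level $r-1$ for each fixed $r\ge 2$. If $r$ is unbounded, two quadratic inequalities are as hard as the whole first-order theory of the reals, so that no polynomial-time algorithm exists. We obtain the same levels $r-2$ and $r-1$ for $r$-stage min–max problems over balls and over intersections of two ellipsoids, respectively. Here the value is compared exactly with zero, by a strict or a weak inequality according to the parity of the level. Finally, we show that a projection of a compact set defined by three quadratic inequalities can have exponentially large Betti numbers, which answers a question of Basu and Zell.

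**Keywords** Quadratic problems · Complexity · Min–max problems · Quantifier elimination

**Mathematics Subject Classification** 90C20 · 90C47 · 68Q17 · 14P10

## 1 Introduction

Nonconvex quadratic problems with few quadratic constraints are among the rare nonconvex problems which can be solved efficiently in any dimension. The best known examples are the trust region problem and the Celis–Dennis–Tapia (CDT) problem [9]

$$\min_{x\in X} f(x), \tag{1}$$

where $f$ is quadratic and $X$ is, respectively, a ball or the intersection of two ellipsoids. In robust optimization and in dynamic games, some of the variables are chosen by an opponent. Then (1) is replaced by

$$v=\min_{x_1\in X_1}\ \max_{x_2\in X_2}\ \min_{x_3\in X_3}\cdots f(x_1,\dots,x_r). \tag{2}$$

The comparison of $v$ with a threshold is a special case of the problem of deciding a sentence

$$\mathsf Q_1x_1\in\mathbb R^{n_1}\ \cdots\ \mathsf Q_rx_r\in\mathbb R^{n_r}:\quad(\operatorname{sign}f_1(x),\dots,\operatorname{sign}f_k(x))\in\mathcal S. \tag{3}$$

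Here the quantifiers $\mathsf Q_i\in\{\exists,\forall\}$ alternate, the $f_i$ are quadratic functions (polynomials of degree at most two), and $\mathcal S\subseteq\{-1,0,1\}^k$. The dimensions $n_i$ are arbitrary. We ask how much of the tractability of (1) is left in (2) and (3).

The case $r=1$ is well understood. In [10] Consolini and Locatelli solve the CDT problem in polynomial time, under generic assumptions, by replacing the original variables with two Lagrange multipliers. Other polynomial-time methods are given in [5,18]. In [1] Barvinok deals with any fixed number of homogeneous quadratic equations, and in [13] Grigoriev and Pasechnik extend the result to arbitrary quadratic maps with a fixed number of components. For two functions there are also dual characterizations of infeasibility, namely the S-lemma [16] and its variants (see [20] for recent ones).

For $r>1$, it is shown in [14] that multilevel linear programs are hard for the levels of the polynomial hierarchy, and in [7] that polynomial bilevel programs are $\Sigma_2^p$-hard. Complete problems for the real polynomial hierarchy are given in [8,19]. These results use a growing number of constraints or polynomials of degree larger than two. In [3] Basu and Zell consider projections of compact sets defined by $k$ quadratic inequalities in $n$ variables, and bound their first $q$ Betti numbers by $n^{O(qk)}$. Before projection, all the Betti numbers are polynomially bounded for fixed $k$ [2]. Basu and Zell leave open whether the higher Betti numbers of a projection can be exponential.

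**Statement of contribution** We classify (3) for every fixed $k$ and $r$. In the table, $\Sigma_j\mathbb R$ is level $j$ of the real polynomial hierarchy, $\mathsf Q_1=\exists$, and each entry other than P is a completeness result.

| | $r=1$ | $r=2$ | fixed $r\ge3$ | $r$ unbounded |
|---|---|---|---|---|
| $k=1$ | P | P | P | P |
| $k=2$ | P | P | $\Sigma_{r-2}\mathbb R$ | theory of the reals |
| fixed $k\ge3$ | P | $\Sigma_1\mathbb R$ | $\Sigma_{r-1}\mathbb R$ | theory of the reals |

The first column is the result of [13]. The last column separates one quadratic constraint from two without any unproved assumption. We also show that the levels $r-2$ and $r-1$ are attained by problem (2), where all the sets are compact and convex, and we answer the question of Basu and Zell.

## 2 Outline of the paper

In Sect. 3 we state the results and collect the known facts which are needed. Section 4 deals with one function, where all the quantifiers are removed by Gaussian elimination.

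Section 5 deals with two functions, in two steps.

- We replace an innermost universal block by existentially quantified multipliers. These merge with the preceding block, so that two blocks can be removed.
- We show that two inequalities and two further blocks express any system of quadratic equations.

In Sect. 6 we show that with three inequalities one further block is enough. Section 7 is about ellipsoidal constraints and contains the results on problem (2) and on projections. The more technical proofs are postponed to Sect. 8.

## 3 Complexity statement and preliminary results

All data are rational and, unless otherwise stated, time is measured in the bit model. A *general sentence* is a prenex sentence over $\mathbb R$ whose quantifier-free part is a Boolean combination of equations and inequalities between terms built from the variables and $0,1,+,-,\times$.

For $j\ge1$, the class $\Sigma_j\mathbb R$ consists of the problems with a polynomial-time many-one reduction to the truth of general sentences with $j$ alternating blocks, the first one existential. The class of their complements is $\Pi_j\mathbb R$. Each $\Sigma_j\mathbb R$ contains $\Sigma_j^p$ and is contained in PSPACE, and $\Sigma_1\mathbb R$ is usually written $\exists\mathbb R$ (see [19]). We do not claim that these levels are distinct.

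We denote by $\mathcal Q(k,r)$ the problem of deciding (3) with $\mathsf Q_1=\exists$, and we write $\mathcal Q(k,*)$ when $r$ is part of the input. The negation of (3) has the same form, so that $\mathsf Q_1=\forall$ leads to the complementary classes.

**Theorem 3.1** *Let $k$ and $r$ be fixed.*

*(a) $\mathcal Q(1,*)$ is solvable in polynomial time.*

*(b) $\mathcal Q(2,r)$ is solvable in polynomial time for $r\le2$, and is $\Sigma_{r-2}\mathbb R$-complete for $r\ge3$.*

*(c) For $k\ge3$, $\mathcal Q(k,r)$ is solvable in polynomial time for $r=1$, and is $\Sigma_{r-1}\mathbb R$-complete for $r\ge2$.*

*(d) For $k\ge2$, $\mathcal Q(k,*)$ is polynomial-time equivalent to the first-order theory of the reals, and is not solvable in polynomial time. This holds even if the quantifier-free part is $f_1\le0\wedge f_2\le0$.*

An *ellipsoid* is a set $\{g\le0\}$, where $g$ is quadratic with a positive definite Hessian. We say that a family of problems (2) *has level $0$* if the sign of $v$ is computable in polynomial time. It *has level $j\ge1$* if the questions "$v<0$?" and "$v\le0$?" both belong to $\Sigma_j\mathbb R$, and the former (for odd $j$) or the latter (for even $j$) is $\Sigma_j\mathbb R$-complete.

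**Theorem 3.2** *Let $r$ be fixed, and let each $X_i$ in (2) be a nonempty intersection of at most two ellipsoids.*

*(a) The problems where $X_r$ is a single ellipsoid have level $\max\{r-2,0\}$. So do the problems where all the sets are unit balls.*

*(b) The whole family has level $r-1$. This remains true if $X_1,\dots,X_{r-1}$ are unit balls, and the Hessians with respect to $x_r$ of $f$ and of the two constraints defining $X_r$ are diagonal.*

**Theorem 3.3** *For all integers $1\le q<m$ there is a compact set $S\subset\mathbb R^m\times\mathbb R^{m+1}$, defined by three weak quadratic inequalities, whose projection on $\mathbb R^m$ has $q$th Betti number at least $\binom m{q+1}$.*

For $m\ge4$ and $q+1=\lfloor m/2\rfloor$, this bound is at least $2^m/(m+1)$. For fixed $q$ it has order $m^{q+1}$, so that the exponent in the bound of [3] must grow linearly with $q$.

### 3.1 Known results

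By a *real machine* we mean a Blum–Shub–Smale machine [6] whose only constants are $0$ and $1$.

**Fact 3.1** [13] *Let $q:\mathbb R^N\to\mathbb R^K$ have quadratic components, and let $p$ be a polynomial of degree $d$ in $K$ variables. The solvability of $p(q(u))=0$ can be decided with $(dN)^{O(K)}$ arithmetic operations and sign tests, starting from the coefficients. For rational data and fixed $K$, the bit complexity is polynomial in $d$, $N$ and the size of the coefficients.*

**Fact 3.2** [6,8] *Let $j\ge1$. A language defined by $j$ alternating blocks of polynomially many real variables, the first one existential, followed by a test which a real machine performs in polynomial time, belongs to $\Sigma_j\mathbb R$.*

**Fact 3.3** [19] *For each $j\ge1$, general sentences with $j$ blocks remain complete for $\Sigma_j\mathbb R$ or $\Pi_j\mathbb R$, according to the first quantifier, if all variables range over $[0,1]$ and the quantifier-free part is built from strict inequalities by $\wedge$ and $\vee$.*

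### 3.2 Two observations

In what follows, "bounded" means bounded by a function of $k$ only.

**Definition 3.1** A formula in the variables $y$ is *short* if it has the form $\exists u:\Psi(q(y,u))$, where:

- $u$ has polynomial dimension;
- $q$ has a bounded number of quadratic components;
- $\Psi$ is a Boolean combination of a bounded number of sign conditions on polynomials of polynomially bounded degree.

The conjunction of a bounded number of short formulas is short.

**Observation 3.1** *Satisfiability of a short formula is decidable in polynomial time. This holds in the bit model for rational data, and on a real machine for real data.*

*Proof* We enumerate the sign vectors allowed by $\Psi$. A condition $\pm p>0$ is replaced by $\pm ps^2-1=0$, where the new variable $s$ becomes a further component of $q$. Then we sum the squares of the equations and apply Fact 3.1. □

Let $T_i$ be the $i$th Chebyshev polynomial, so that $T_i(\cos\theta)=\cos i\theta$. Given quadratic functions $p_1,\dots,p_m$, we set

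$$P(t,x)=\sum_{i=1}^mT_i(t)\,p_i(x). \tag{4}$$

**Observation 3.2**

*(a) A prenex formula whose last block is existential can be rewritten in polynomial time, by enlarging that block, so that its quantifier-free part is a system $p_1=\dots=p_m=0$ of quadratic equations.*

*(b) If $P(\cdot,x)$ is nonnegative on $[-1,1]$, or nonpositive on $[-1,1]$, then $p_1(x)=\dots=p_m(x)=0$.*

*Proof* Part (a) is standard. We move the negations to the atoms, and replace $g\ne0$, $g\ge0$, $g>0$ by $gs-1=0$, $g-s^2=0$, $gs^2-1=0$, with a new variable $s$ for each atom. Disjunctions become products, and conjunctions become sums of squares. Finally, we introduce a variable and an equation for each arithmetic operation.

In (b), the function $\theta\mapsto\sum_ip_i(x)\cos i\theta$ has mean zero and does not change sign. Thus it vanishes identically, and so do its Fourier coefficients. □

## 4 The case of one quadratic function

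*Proof of Theorem 3.1(a)* A *list* consists of pairs $(\ell_1,b_1),\dots,(\ell_m,b_m)$, with $\ell_i$ affine and $b_i$ a truth value, together with a quadratic function $q$ and a set $\mathcal S\subseteq\{-1,0,1\}$. Its value at $x$ is $b_i$, where $i$ is the first index with $\ell_i(x)\ne0$. If there is no such index, its value is that of the statement $\operatorname{sign}q(x)\in\mathcal S$.

We start with $m=0$ and $q=f_1$, and eliminate the scalar variables beginning with the innermost one. The negation of a list is a list with the same functions, so it is enough to eliminate $\exists s$. There are four cases.

1. The variable $s$ first occurs in $\ell_i$, and $b_i$ is true. We can always make $\ell_i\ne0$. So we delete the pairs with index at least $i$ and set $\mathcal S=\{-1,0,1\}$.
2. The variable $s$ first occurs in $\ell_i$, and $b_i$ is false. We solve $\ell_i=0$ for $s$, substitute in the later functions and in $q$, and delete the $i$th pair.
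3. The variable $s$ occurs in no $\ell_i$, and $q=as^2+2\ell s+q_0$ with $a\ne0$. The signs attained by $q$ as $s$ varies depend only on the signs of $a$ and of $q_0-\ell^2/a$. We replace $q$ by the latter function and update $\mathcal S$.
4. The variable $s$ occurs in no $\ell_i$, and $q=2\ell s+q_0$. We append the pair formed by $\ell$ and the truth value of $\mathcal S\neq\emptyset$, and replace $q$ by $q_0$.

It remains to bound the size of the numbers. Let $s_i$ be the variable whose elimination created the $i$th pair. Consider the symmetric matrix of the homogenization of $q+2\sum_is_i\ell_i$.

Case 4 leaves this matrix unchanged, and case 1 passes to a principal submatrix. Case 3 takes the Schur complement of the pivot $a$. Case 2 takes the Schur complement of the block $\begin{pmatrix}0&c\\c&*\end{pmatrix}$ indexed by $s_i,s$, where $c\neq0$ is the coefficient of $s$ in $\ell_i$. Indeed, stationarity with respect to $s_i$ is the equation $\ell_i=0$.

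Hence, at every step we have a submatrix of a Schur complement of the initial matrix. Its entries are quotients of minors of the initial matrix, and have polynomial size. □

## 5 The case of two quadratic functions

### 5.1 Removing two blocks

Let

$$f_i(y,z)=z^TA_iz+2b_i(y)^Tz+c_i(y),\qquad i=1,2,$$

where $A_i$ is a rational symmetric matrix, $b_i$ is affine and $c_i$ is quadratic. We write $F=(f_1,f_2)$ and denote by $\mathcal R(y)\subseteq\mathbb R^2$ the range of $F(y,\cdot)$. For $\tau\in\{-1,0,1\}^2$, let $O_\tau$ be the convex set of the points of $\mathbb R^2$ with sign vector $\tau$.

The next proposition turns a universal statement about $z$ into an existential one. It needs no constraint qualification. This is essential, since $y$ can be chosen so as to make the inner problem degenerate. The proof is given in Sect. 8.1.

**Proposition 5.1** *The condition $\mathcal R(y)\cap O_\tau=\emptyset$ is equivalent to a disjunction of polynomially many short formulas in $y$. These are computable in polynomial time, in the bit model for rational data, and on a real machine if $b_i,c_i$ have real coefficients.*

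**Theorem 5.1** *Let $k$ be fixed, and consider the sentences (3) with $\mathsf Q_1=\exists$ in which only $f_1,f_2$ depend on the last block. Their truth is decidable in polynomial time if $r\le2$, and is a problem in $\Sigma_{r-2}\mathbb R$ for each fixed $r\ge3$.*

*Proof* The case $r=1$ is covered by Observation 3.1. Let the prefix be $\exists y\,\forall z$. The sentence is true if and only if, for some $\sigma\in\{-1,0,1\}^{k-2}$, there is a $y$ such that $(f_3(y),\dots,f_k(y))$ has sign vector $\sigma$ and

$$\mathcal R(y)\cap O_\tau=\emptyset\quad\text{for all }\tau\text{ with }(\tau,\sigma)\notin\mathcal S.$$

There are at most nine such $\tau$. We apply Proposition 5.1 to each of them and distribute the conjunction. This gives polynomially many short formulas, which are tested by Observation 3.1.

Now let $r\ge3$. Assigning real values to $x_1,\dots,x_{r-2}$ does not change the Hessians with respect to the last block. Thus, after a negation if necessary, a real machine decides the remaining two-block sentence in polynomial time by the same procedure. The result follows from Fact 3.2. □

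### 5.2 Expressing any system with two inequalities

**Proposition 5.2** *Given quadratic functions $p_1,\dots,p_m$, we can compute in polynomial time quadratic functions $f_+,f_-$ such that, for every $x$,*

$$p_1(x)=\dots=p_m(x)=0\iff\forall z\ \exists w:\ f_+(x,z,w)\le0\ \wedge\ f_-(x,z,w)\le0.$$

*Proof* Set $z_0=(1,x)$ and write $p_i(x)=z_0^TP_iz_0$. Let $z=(z_1,\dots,z_m)$, where each $z_i$ has the dimension of $z_0$. For a scalar $t$, let $\rho(t)$ be the vector with blocks

$$z_1-tz_0,\qquad z_i-2tz_{i-1}+z_{i-2}\quad(i=2,\dots,m).$$

It is affine in $t$ and, for fixed $t$, affine in $(x,z)$. By the Chebyshev recurrence, $\rho(t)=0$ if and only if $z_i=T_i(t)z_0$ for all $i$. We define

$$c=\sum_{i=1}^mz_0^TP_iz_i,\qquad f_\pm=c+w^T\rho(\pm1).$$

Fix $x$ and $z$. If the segment $\{\rho(t):|t|\le1\}$ does not contain the origin, some $w$ has a negative inner product with both endpoints. A large multiple of it satisfies both inequalities.

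Suppose instead that $\rho(t)=0$ with $|t|\le1$. Then $c=P(t,x)$, and

$$\tfrac{1+t}2f_++\tfrac{1-t}2f_-=c\quad\text{for all }w.$$

In this case the inequalities are solvable if and only if $c\le0$, when $w=0$ is a solution.

Every $t\in[-1,1]$ occurs for some $z$. Hence the quantified formula states that $P(\cdot,x)\le0$ on $[-1,1]$, and Observation 3.2(b) applies. □

*Remark 5.1* By Observation 3.2(a), every semialgebraic set has the form $\{x:\exists y\,\forall z\,\exists w:\ f_+\le0\wedge f_-\le0\}$, with two quadratic functions $f_\pm$.

*Proof of Theorem 3.1(b) and (d)* The upper bounds in (b) follow from Theorem 5.1.

Consider a general sentence with $j$ blocks. If the last block is existential, Observation 3.2(a) and Proposition 5.2 give an equivalent sentence (3) with $k=2$, the same first quantifier, and $j+2$ blocks. If the last block is universal, we negate, transform, and negate again. Taking $j=r-2$ proves (b).

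The transformation takes polynomial time also when $j$ is not fixed. In that case, by adding dummy blocks, we may assume that the first and the last block are existential. This proves the equivalence in (d). By the theorem of Fischer and Rabin [11], there is $c>0$ such that any algorithm for the theory of the reals takes time at least $2^{cn}$ on infinitely many sentences, where $n$ is the length of the sentence. Thus $\mathcal Q(k,*)$ is not solvable in polynomial time. □

## 6 The case of three or more quadratic functions

With a third function the block $w$ is no longer needed. The construction realizes a trigonometric polynomial through a first-order recursion. This device is familiar from the Kalman–Yakubovich–Popov lemma (see, e.g., [17]).

**Proposition 6.1** *Given $P$ as in (4), we can compute in polynomial time quadratic functions $h_1,h_2,h_3$ such that, for every $x$,*

$$\min_z\ \max\{h_1(x,z),h_2(x,z),h_3(x,z)\}=\min_{|t|\le1}P(t,x).$$

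*Proof* With one term for each monomial of each $p_i$, we write

$$P(t,x)=-2\sum_\nu T_{d_\nu}(t)\,a_\nu(x)\,b_\nu(x),$$

where $a_\nu,b_\nu$ are affine and $1\le d_\nu\le m$. For each $\nu$ we introduce complex variables $y_{\nu,1},\dots,y_{\nu,d_\nu-1}$, and we set $y_{\nu,0}=a_\nu(x)$ and $y_{\nu,d_\nu}=b_\nu(x)$. Each complex variable stands for two real ones. For $|\zeta|=1$, let

$$E(\zeta,x,y)=\sum_\nu\Big(d_\nu\sum_{l=1}^{d_\nu}|y_{\nu,l}-\zeta y_{\nu,l-1}|^2-a_\nu^2-b_\nu^2\Big).$$

We minimize $E$ in two different orders.

First, fix $\zeta$. The numbers $\zeta^{-l}(y_{\nu,l}-\zeta y_{\nu,l-1})$, $l=1,\dots,d_\nu$, are subject only to the condition that their sum is $\zeta^{-d_\nu}b_\nu-a_\nu$. The sum of their squared moduli is least when they are all equal. Therefore,

$$\min_yE=\sum_\nu\big(|\zeta^{-d_\nu}b_\nu-a_\nu|^2-a_\nu^2-b_\nu^2\big)=P(\operatorname{Re}\zeta,x).$$

Next, fix $y$. Expanding the squares gives $E=e-\operatorname{Re}(\zeta g)$, where $e(x,y)$ is a real quadratic function and

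$$g(x,y)=2\sum_\nu d_\nu\sum_l\bar y_{\nu,l}\,y_{\nu,l-1}.$$

The minimum over $\zeta$ is $e-|g|$. We conclude that

$$\min_y\,(e-|g|)=\min_{|t|\le1}P(t,x). \tag{5}$$

Let $u$ be a further complex variable and $z=(y,u)$. Write $g-u^2=v_1+\mathrm iv_2$, and define

$$h_1=e-|u|^2+3v_1-v_2,\quad h_2=e-|u|^2-v_1+3v_2,\quad h_3=e-|u|^2-v_1-v_2.$$

The triangle with vertices $(3,-1),(-1,3),(-1,-1)$ contains the unit disc. Hence

$$\max\{h_1,h_2,h_3\}\ge e-|u|^2+|g-u^2|\ge e-|g|,$$

with equality when $u^2=g$. The result now follows from (5). □

*Proof of Theorem 3.1(c)* The case $r=1$ is Observation 3.1. By the same observation, a real machine decides the last block in polynomial time once the other blocks are fixed. Fact 3.2 then gives membership in $\Sigma_{r-1}\mathbb R$.

By Proposition 6.1 and Observation 3.2(b), a system $p_1(x)=\dots=p_m(x)=0$ is equivalent to

$$\forall z:\ h_1(x,z)\ge0\ \vee\ h_2(x,z)\ge0\ \vee\ h_3(x,z)\ge0.$$

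Thus, as in Sect. 5.2, a general sentence with $r-1$ blocks is transformed into an equivalent sentence (3) with three functions, the same first quantifier, and $r$ blocks. For $k>3$ we add null functions. □

## 7 The case of ellipsoidal constraints

The previous reductions use unbounded variables and constraints which couple different blocks. Neither is available in (2), so a different construction is needed. It starts from problems with many global minimizers.

**Definition 7.1** Let $Y$ be a compact set of vectors $z$, which have $y=(y_1,\dots,y_m)\in(\mathbb R^d)^m$ as a subvector. Let $\psi:Y\to[0,\infty)$ be continuous. The pair $(Y,\psi)$ is a *selector* if the $y$-parts of the zeros of $\psi$ are exactly the vectors with one block of norm one and all the other blocks null.

**Lemma 7.1** *The following pairs are selectors.*

*(a) $Y$ is the unit ball of $(\mathbb R^d)^m$, and*

$$\psi(y)=1-\sum_{i=1}^m(1+i)\|y_i\|^2+\max_{\|y'\|\le1}\sum_{i=1}^m i\,y_i^Ty_i'.$$

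*(b) $Y=\{(s,y):\alpha+\beta\le0,\ \alpha-\beta\le0\}$ and $\psi=\|y\|^2-1-2\alpha$, where $s$ is a scalar, $\sigma_i=i/(2m)$, and*

$$\alpha=s^2+\sum_{i=1}^m(1-\sigma_i^2)\|y_i\|^2-1,\qquad\beta=\sum_{i=1}^m\sigma_i\|y_i\|^2-s.$$

*In (b), $Y$ is the intersection of two ellipsoids, it has a nonempty interior, and all the Hessians are diagonal.*

*Proof* In (a) we have

$$\psi=(1-\|y\|^2)+\Big[\Big(\sum_ii^2\|y_i\|^2\Big)^{1/2}-\sum_ii\|y_i\|^2\Big].$$

The bracket is nonnegative on the unit ball by the Cauchy–Schwarz inequality. When $\|y\|=1$, it vanishes exactly if a single block is nonzero.

In (b), we have $1-\sigma_i^2\pm\sigma_i\ge1/4$, and the origin is strictly feasible. A direct expansion gives

$$(1+s^2)\psi=\sum_i(\sigma_i-s)^2\|y_i\|^2-(1+2s^2)\alpha+2s\beta.$$

On $Y$ we have $|\beta|\le-\alpha$. So the last two terms add up to at least $-\alpha(1+2s^2-2|s|)\ge-\alpha/2\ge0$, and $\psi\ge0$.

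If $\psi=0$, then $\alpha=0$, and hence $\|y\|=1$. Moreover, $y_i=0$ unless $\sigma_i=s$. Conversely, if $s=\sigma_i$, $\|y_i\|=1$ and the other blocks are null, then $\alpha=\beta=\psi=0$. □

### 7.1 Multistage problems

If a small linear term $\sum_ic_i^Ty_i$ is added to $-\psi$, the maximum over $Y$ is, to first order, $\max_i\|c_i\|$. In this way many inequalities are tested at once. The higher-order error does no harm, because the player who chooses the $c_i$ can make them arbitrarily small. This leads to the next proposition, which is proved in Sect. 8.2.

**Proposition 7.1** *Let $G(a,b)$ be computed from $1,a,b$ by a circuit with gates $+,-,\times,|\cdot|$. Let $\mathcal A$ be a set and $R$ an integer such that the vector of all node values has norm at most $R-1$ whenever $a\in\mathcal A$ and $\|b\|\le1$. In time polynomial in the size of the circuit and in $\log R$, we can compute $m$, $d$ and a quadratic function $H(a,x,w,y)$, affine in $y$, with the following property. For every selector and every $a\in\mathcal A$, the value*

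$$\varphi(a)=\min_{\|(x,w)\|\le1}\ \max_{z\in Y}\ \big[H(a,x,w,y)-\psi(z)\big]$$

*is negative if and only if $G(a,b)>0$ for some $b$ with $\|b\|\le1$.*

*Proof of Theorem 3.2* By compactness and continuity, all the extrema in (2) are attained. Thus $v<0$ is equivalent to

$$\exists x_1\,\forall x_2\cdots:\ x_1\in X_1\wedge\big(x_2\notin X_2\vee(\cdots f<0)\big),$$

and similarly for $v\le0$. This is a sentence (3) with at most $2r+1$ functions. In case (a), only two of them depend on $x_r$. The upper bounds follow from Theorem 5.1 and Theorem 3.1(c).

For the lower bounds, let $j\ge1$. Take a sentence as in Fact 3.3, with blocks $a_1,\dots,a_{j-1},b\in[0,1]^n$, the last one existential. Such sentences are $\Sigma_j\mathbb R$-complete for odd $j$ and $\Pi_j\mathbb R$-complete for even $j$.

We write each atom as $g>0$. We replace a disjunction of $g>0$ and $h>0$ by $g+h+|g-h|>0$, and their conjunction by $g+h-|g-h|>0$. The quantifier-free part becomes $G>0$, with $G$ computed by a circuit of polynomial size.

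Next, we replace every scalar variable $s$ by $T_{4n}(s)^2$. This polynomial maps both $[-1,1]$ and $[0,1/n]$ onto $[0,1]$. So the substitution maps the unit ball of $\mathbb R^n$ onto $[0,1]^n$, and all the blocks may now range over unit balls.

The nodes of the Chebyshev recurrence have absolute value at most $2$. The other nodes come from a formula with inputs in $[0,1]$, so their values are at most exponential in its length. Hence Proposition 7.1 applies with $\log R$ polynomially bounded, $a=(a_1,\dots,a_{j-1})$, and $\mathcal A$ a product of unit balls.

Let $j$ be odd. We use $a_1,\dots,a_{j-1},(x,w),z$ as successive stages, with objective $H-\psi$. Then $v=\min_{a_1}\max_{a_2}\cdots\varphi(a)$, which is negative exactly when the sentence is true. If $j$ is even, we use the objective $\psi-H$. Then $v>0$ exactly when the sentence is true, so that "$v\le0$?" is $\Sigma_j\mathbb R$-hard.

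With the selector of Lemma 7.1(b), the objective is quadratic and there are $j+1$ stages. This proves (b). With the selector of Lemma 7.1(a), the optimization over $y'$ is one more stage, and we obtain a quadratic objective and $j+2$ stages over unit balls. This proves (a). □

### 7.2 Projections

*Proof of Theorem 3.3* We use homology with rational coefficients. For $\rho<1$, let $U(\rho)\subset\mathbb R^m$ be the union of the closed balls of radius $\rho$ centered at $\pm e_1,\dots,\pm e_m$.

Balls with opposite centers are disjoint. The smallest ball containing $h$ orthonormal vectors is centered at their mean and has squared radius $1-1/h$. Therefore, when

$$\frac q{q+1}\le\rho^2<\frac{q+1}{q+2}, \tag{6}$$

the nerve of the balls is the $q$-skeleton $\mathcal N$ of the boundary of the cross-polytope.

Each set of $q+1$ coordinates determines a cross-polytope whose boundary is a $q$-cycle of $\mathcal N$. These cycles have no $q$-simplex in common, and $\mathcal N$ has no $(q+1)$-simplex. Hence $\dim H_q(\mathcal N)\ge\binom m{q+1}$.

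Let $\rho_1^2=q/(q+1)$, and let $\rho_2>\rho_1$ satisfy (6). By the functorial nerve theorem for compact convex sets [4], the inclusion $U(\rho_1)\subset U(\rho_2)$ induces an isomorphism in homology, and both sets have the homology of $\mathcal N$.

Take the selector of Lemma 7.1(b) with $d=1$, and for an integer $K\ge1$ set

$$S=\{(x,s,y):\ \alpha+\beta\le0,\ \ \alpha-\beta\le0,\ \ \|x-y\|^2+K\psi\le\rho_1^2\}.$$

This set is compact. Its projection $\pi(S)$ contains $U(\rho_1)$, as we see by taking zeros of $\psi$.

On $S$ we have $\psi\le1/K$. By compactness of $Y$, for large $K$ this forces $y$ to lie within distance $\rho_2-\rho_1$ of some $\pm e_i$. Then $U(\rho_1)\subseteq\pi(S)\subseteq U(\rho_2)$, so that $H_q(U(\rho_1))$ injects into $H_q(\pi(S))$. □

## 8 Proofs of the intermediate results

### 8.1 Proof of Proposition 5.1

We treat separately the cases where $A_1,A_2$ are linearly dependent and linearly independent. In the first case $\mathcal R(y)$ need not be convex, but it depends on $y$ only through a bounded number of quadratic functions.

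**Lemma 8.1** *If $A_1,A_2$ are linearly dependent, then $\mathcal R(y)\cap O_\tau=\emptyset$ is equivalent to one short formula, computable in polynomial time.*

*Proof* After a rational linear change of variables, we have $z=(z_1,z_2,z_3)$ and

$$f_i=\sum_{h=1}^3\big(a_i\epsilon_h\,z_h^TD_hz_h+2b_{ih}(y)^Tz_h\big)+c_i(y).$$

Here $(\epsilon_1,\epsilon_2,\epsilon_3)=(1,-1,0)$, the $a_i$ are rational, and $D_h$ is a positive definite diagonal matrix of order $d_h\ge0$. Let $G_h(y)$ be the $2\times2$ Gram matrix of the vectors $D_h^{-1/2}b_{1h}(y)$ and $D_h^{-1/2}b_{2h}(y)$. Its entries $b_{ih}^TD_h^{-1}b_{lh}$ are quadratic in $y$.

A pair $(\rho,s)\in\mathbb R\times\mathbb R^2$ has the form $(z_h^TD_hz_h,\ b_{1h}^Tz_h,\ b_{2h}^Tz_h)$ if and only if

$$\begin{pmatrix}G_h(y)&s\\s^T&\rho\end{pmatrix}$$

is positive semidefinite of rank at most $d_h$. Necessity is clear. Conversely, such a matrix is the Gram matrix of three vectors of $\mathbb R^{d_h}$. An orthogonal map sends the first two to $D_h^{-1/2}b_{1h}$ and $D_h^{-1/2}b_{2h}$, and we take the image of the third one as $D_h^{1/2}z_h$.

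Thus $\mathcal R(y)\cap O_\tau=\emptyset$ is a first-order condition on $a_1,a_2,c_1(y),c_2(y)$ and the entries of the $G_h(y)$. The formula expressing it depends only on $\tau$ and on the numbers $\min\{d_h,3\}$. By Tarski's theorem, each of these finitely many formulas has a fixed quantifier-free equivalent. □

In the second case the range is convex. This result is due to Flores-Bazán and Opazo [12]. For completeness we give a short proof, based on the separation of level sets as in [15]. Since $y$ is fixed in the next two lemmas, we omit it.

**Lemma 8.2** *If $A_1,A_2$ are linearly independent, then $\mathcal R$ is convex.*

*Proof* Suppose that a point $v\notin\mathcal R$ lies on a segment with endpoints in $\mathcal R$. Let $\lambda\ne0$ be orthogonal to the segment, and let $\mu\ne0$ be parallel to it. Set $g=\lambda^T(F-v)$ and $h=\mu^T(F-v)$. The Hessians of $g$ and $h$ are linearly independent.

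On the quadric $\{g=0\}$, the function $h$ takes both signs and never vanishes, so the quadric is disconnected. By the affine classification of quadrics, there are affine coordinates $(s,w,w')$ in which $g$ is a nonzero multiple of $s^2-\|w\|^2-1$. Here $s$ is a scalar, and $w,w'$ may be absent.

Subtracting a multiple of $g$ from $h$, we obtain a function $s\,\ell(w,w')+h_0(w,w')$, with $\ell$ affine and $h_0$ quadratic. It has opposite signs on the two sheets $s=\pm\sqrt{1+\|w\|^2}$. Hence

$$|h_0(w,w')|<\sqrt{1+\|w\|^2}\;|\ell(w,w')|\quad\text{for all }w,w'.$$

Then $\ell$ has no zero, so it is constant. It follows that $h_0$ grows at most linearly, so it is affine. Thus the Hessian of $h$ is a multiple of that of $g$, which is a contradiction. □

For $\lambda\in\mathbb R^2$ we write $A_\lambda=\lambda_1A_1+\lambda_2A_2$ and $b_\lambda=\lambda_1b_1+\lambda_2b_2$. Given $\epsilon\in\{-1,0,1\}$, we set $\mu=\epsilon(-\lambda_2,\lambda_1)$ and define

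$$\Lambda_\epsilon=\{\lambda\ne0:\ A_\lambda\succeq0,\ \ z^TA_\mu z\ge0\text{ for all }z\in\ker A_\lambda\},$$

$$L_\epsilon(\lambda)=\{v:\lambda^Tv>0\}\cup\{v:\lambda^Tv=0,\ \mu^Tv\ge0\}.$$

**Lemma 8.3** *Let $A_1,A_2$ be linearly independent. Then $\mathcal R\cap O_\tau=\emptyset$ if and only if there are $\epsilon$, $\lambda\in\Lambda_\epsilon$ and vectors $z^*,w$ such that*

$$A_\lambda z^*+b_\lambda=0,\qquad A_\mu z^*+b_\mu=A_\lambda w, \tag{7}$$

$$\big(F(z^*)+L_\epsilon(\lambda)\big)\cap O_\tau=\emptyset. \tag{8}$$

*Proof* For $\lambda\neq0$, the conditions $\lambda\in\Lambda_\epsilon$ and (7) hold exactly when $z^*$ minimizes $\lambda^TF$, and also minimizes $\mu^TF$ over the affine space of the minimizers of $\lambda^TF$. In other words, they are equivalent to $\mathcal R\subseteq F(z^*)+L_\epsilon(\lambda)$. This proves sufficiency.

For necessity, recall that a quadratic function which is bounded below on an affine space attains its minimum there. By Lemma 8.2, the disjoint sets $\mathcal R$ and $O_\tau$ are both convex. So there is $\lambda\ne0$ with $\lambda^Tv\ge\lambda^To$ for all $v\in\mathcal R$ and $o\in O_\tau$. Then $\lambda^TF$ attains its minimum $\gamma$ on an affine space $Z$, and $\lambda^To\le\gamma$ on $O_\tau$. Let $\Gamma$ be the line $\{v:\lambda^Tv=\gamma\}$.

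If $O_\tau\cap\Gamma=\emptyset$, we take $\epsilon=0$, $w=0$ and any $z^*\in Z$.

Otherwise, $\mathcal R\cap\Gamma$ and $O_\tau\cap\Gamma$ are disjoint nonempty intervals of $\Gamma$. For one choice of $\epsilon=\pm1$, we have $\mu^Tv>\mu^To$ for all $v$ in the first interval and all $o$ in the second. Then $\mu^TF$ is bounded below on $Z$, and a minimizer $z^*$ satisfies all the conditions. □

*Proof of Proposition 5.1* By Lemma 8.1, we may assume that $A_1,A_2$ are linearly independent. We fix $\epsilon$ and express the conditions of Lemma 8.3, with $\lambda,z^*,w$ as existential variables.

System (7) has the form $\lambda_1U_1+\lambda_2U_2=0$, where the vectors $U_1,U_2$ are affine in $(y,z^*,w)$. It is equivalent to the single equation

$$\lambda_1^2\|U_1\|^2+2\lambda_1\lambda_2\,U_1^TU_2+\lambda_2^2\|U_2\|^2=0,$$

which is polynomial in five quadratic functions. Condition (8) is a fixed first-order condition on $\lambda$ and $F(y,z^*)$, so it has a fixed quantifier-free equivalent.

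It remains to describe $\Lambda_\epsilon$, which depends only on the rational matrices $A_1,A_2$. By positive scaling, we may take $\lambda=(0,\pm1)$ or $\lambda=\pm(1,\theta)$. Let $\chi(\theta)$ be the lowest-order coefficient of the characteristic polynomial of $A_1+\theta A_2$ which does not vanish identically. Its real roots split the line into polynomially many points and open intervals. We call *cells* the corresponding sets of vectors $\lambda$, for each of the two signs, and also the two points $(0,\pm1)$.

We compute rational isolating intervals for the roots. Then each cell is described by a short formula, in which its endpoints are further existential variables.

On an open cell the rank of $A_\lambda$ is constant, and hence so is its inertia. Suppose that $A_\lambda\succeq0$ on the cell, and let $z\in\ker A_\lambda$ at one of its points. The affine function $\theta\mapsto z^TA_\lambda z$ is nonnegative on an open interval and vanishes at a point of it. So it vanishes identically, and $z^TA_\mu z=0$. Thus every cell is either contained in $\Lambda_\epsilon$ or disjoint from it.

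A cell is disjoint from $\Lambda_\epsilon$ if and only if, for some $\lambda$ in the cell and some $z$,

$$z^TA_\lambda z<0\quad\vee\quad\big(z^TA_\lambda z=0\ \wedge\ z^TA_\mu z<0\big).$$

This is decided in polynomial time by Observation 3.1. We obtain one short formula for each $\epsilon$ and each cell contained in $\Lambda_\epsilon$. Their disjunction is the required description. □

### 8.2 Proof of Proposition 7.1

*Construction.* Let $N\ge1$ be the number of gates. We introduce a vector $u$ with one coordinate for each node. We denote by $u_0$ the coordinate of the input $1$, by $u_a,u_b$ the subvectors of the inputs $a,b$, and by $u_{\rm out}$ the coordinate of the output. Let $\mathcal G$ be the following list of quadratic forms:

- the zero form, and $\|u_b\|^2-u_0^2$;
- $\pm(u_0u_i-u_hu_l)$, if node $i$ is the product of nodes $h$ and $l$;
- $\pm u_0(u_i-u_h-u_l)$, if node $i$ is their sum, and similarly for a difference;
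- $\pm(u_i^2-u_h^2)$ and $-u_0u_i$, if node $i$ is the absolute value of node $h$.

Let $\xi=(u,\eta,\kappa)$, where $\eta,\kappa$ are scalars, and let $K=(3R)^{N+1}$. We denote by $p_1,\dots,p_m$ the quadratic forms in $\xi$ given by

$$g(u)-\eta^2\quad(g\in\mathcal G),\qquad K^2\eta^2-u_{\rm out}^2,\qquad-u_0u_{\rm out},$$

ordered so that $p_1=-\eta^2$.

Next, we compute an integer $M\ge2$ and integer matrices $C_i$, all with the same number $d$ of rows, such that

$$\|C_i\xi\|^2=M^2\|\xi\|^2+2p_i(\xi). \tag{9}$$

To do so, we take $M^2$ at least twice the sum of the absolute values of all the coefficients, and use $\pm2\xi_h\xi_l=(\xi_h\pm\xi_l)^2-\xi_h^2-\xi_l^2$. The right-hand side of (9) becomes a combination of squares with nonnegative integer weights. Through its binary expansion, each weight is a sum of logarithmically many squares.

The variables $x$ and $w$ have the dimension of $\xi$. Let $w'$ be the subvector of $w$ in the positions of $(u_0,u_a)$. We define

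$$H=\sum_{i=1}^my_i^TC_ix-Mw^Tx+\|Rw'-(1,a)\|^2.$$

*Proof that $G(a,b)>0$ with $\|b\|\le1$ implies $\varphi(a)<0$.* Let $u$ be the vector of the exact node values, so that $g(u)\le0$ for all $g\in\mathcal G$. Choose a small $\eta>0$, and then $\kappa$ such that $\|\xi\|=R$. All the $p_i(\xi)$ are negative. By (9), the unit vector $\bar\xi=\xi/R$ satisfies $\max_i\|C_i\bar\xi\|<M'$ for some $M'<M$.

Let $\ell(z)=\sum_iy_i^TC_i\bar\xi$. At the zeros of $\psi$ we have $\ell<M'$. Hence $\psi$ is bounded away from zero on the compact set $\{z\in Y:\ell(z)\ge M'\}$. It follows that $\max_Y(\delta\ell-\psi)\le\delta M'$ for all small $\delta>0$.

Now take $x=\delta\bar\xi$ and $w=\sqrt{1-\delta^2}\,\bar\xi$. Then

$$\max_{z\in Y}(H-\psi)\le\delta M'-\delta M\sqrt{1-\delta^2}+O(\delta^4),$$

which is negative for small $\delta$.

*Proof of the converse.* Let $\varphi(a)<0$, and let $(x,w)$ attain the minimum. Restricting $z$ to the zeros of $\psi$, we get

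$$\max_i\|C_ix\|-Mw^Tx+\|Rw'-(1,a)\|^2<0. \tag{10}$$

In particular, $x\ne0$. Set $\bar\xi=x/\|x\|$ and $\xi=R\bar\xi=(u,\eta,\kappa)$. Since $\|w\|\le1$, (9) and (10) imply that $p_i(\xi)<0$ for all $i$. Thus $K|\eta|<|u_{\rm out}|\le R$, and $|\eta|\le1/4$.

We first show that the inputs are almost correct. Since $p_1=-\eta^2$ and $M\ge2$,

$$\|C_1\bar\xi\|=\sqrt{M^2-2\eta^2/R^2}\ge M-\eta^2/R^2.$$

Then (10) gives

$$M\|x\|(1-w^T\bar\xi)+\|Rw'-(1,a)\|^2<\|x\|\,\eta^2/R^2.$$

Both terms on the left are nonnegative, and $\|w-\bar\xi\|^2\le2(1-w^T\bar\xi)$. Hence $\|Rw-\xi\|<|\eta|$ and $\|Rw'-(1,a)\|<|\eta|$, so that

$$\|(u_0,u_a)-(1,a)\|<2|\eta|.$$

In particular, $u_0\ge1/2$. Since $-u_0u_{\rm out}<0$, we obtain

$$u_{\rm out}>K|\eta|. \tag{11}$$

Moreover, $\|u_b\|\le u_0+|\eta|\le1+3|\eta|$. So there is a point $b$ of the unit ball with $\|u_b-b\|\le3|\eta|$.

Next we show that $u$ satisfies each gate with an error of at most $3R|\eta|$.

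- For a product, $|u_i-u_hu_l|\le\eta^2+|1-u_0|\,|u_i|\le\eta^2+2R|\eta|$.
- For a sum or a difference, the error is at most $\eta^2/u_0\le2\eta^2$.
- For an absolute value, $\big||u_i|-|u_h|\big|\le|\eta|$ and $u_i\ge-2\eta^2$. So the error is at most $|\eta|+4\eta^2$.

Let $u^*$ be the vector of the exact node values at $(a,b)$. All coordinates of $u$ and $u^*$ lie in $[-R,R]$, where each gate is $2R$-Lipschitz for the maximum norm. If the arguments of a gate differ from their exact values by at most $\Delta\ge3|\eta|$, then its result differs by at most $2R\Delta+3R|\eta|\le3R\Delta$.

At the inputs we can take $\Delta=3|\eta|$. After $N$ gates we have

$$|u_{\rm out}-G(a,b)|\le3(3R)^N|\eta|\le K|\eta|.$$

Together with (11), this gives $G(a,b)>0$. □
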